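# On the limits of the dimension effect in linear discriminant analysis: a phase transition for non-normal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dimension $p$ is proportional to the sample size $n$, the error of linear discriminant analysis (LDA) tends to an explicit limit. The limit is the same for normal data and for data with independent components along generic unknown axes. We ask whether such data allow any classifier to do better, and find a phase transition. The LDA limit is the minimax error over all classifiers as long as the noise matrix stays close to a Gaussian matrix in Wasserstein distance. For a known covariance matrix we prove a converse, which gives a sharp threshold in $p/n$ along subsequences. We then locate the threshold for zero-inflated normal components with a small fraction $\tau$ of zeros. If $p/n>(2+o(1))\tau$, no classifier improves on LDA, however little noise is added to the components. If $p/n<2\tau$ with known covariance, or $p/n<\tau$ with unknown covariance, the minimax error vanishes with the noise.

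## 1 Introduction

Linear discriminant analysis pays for estimating its parameters. Suppose that two normal classes have Mahalanobis distance $\Delta$ and sample sizes $n_1,n_2$, with $p/n_k\to y_k$ and $p/(n_1+n_2)\to y$. By the results of Wang and Jiang (2018), after a correction of the intercept the error of LDA converges to
$$
E_{\rm kn}=\Phi\Big(-\frac{\Delta^2}{2\sqrt{\Delta^2+y_1+y_2}}\Big)\quad\text{or}\quad
E_{\rm un}=\Phi\Big(-\frac{\Delta^2\sqrt{1-y}}{2\sqrt{\Delta^2+y_1+y_2}}\Big),\tag{1.1}
$$
according to whether the covariance matrix is known or estimated. They call the excess over the Bayes error $\Phi(-\Delta/2)$ the dimension effect. Formulas of this kind go back to Deev and Raudys; see Raudys and Young (2004).

Most related work computes the limit for a given procedure. Dobriban and Wager (2018) and Lolas (2020) treated regularized rules. Montanari et al. (2023) and Pesce et al. (2023) showed that Gaussian formulas for linear classifiers persist for other data distributions, while Mai and Liao (2024) and Yaakoubi et al. (2026) described cases where they do not. Classical optimality results for LDA, such as those of Das Gupta (1965) and Kiefer and Schwartz (1965), assume normality.

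These results do not say whether the dimension effect belongs to the problem or only to the procedure. Data with non-normal independent components carry more information than normal data, provided that their axes can be found. Finding the axes takes a sample size of order $p$ (Auddy and Yuan, 2025), which is exactly the regime of (1.1). It is a matrix factorization problem of extensive rank. For such problems, phase transitions have been predicted by methods of statistical physics (Kabashima et al., 2016; Barbier et al., 2025). Our results are as follows.

* We give a criterion under which (1.1) is the exact minimax error over all classifiers, linear or not. For known covariance we prove a converse. Along subsequences, this yields a sharp threshold for every symmetric sub-Gaussian law and all but countably many noise levels.

* We show that a randomly rotated $m\times p$ Bernoulli–Gaussian matrix with a fraction $\tau$ of zeros stays close to a Gaussian matrix up to $m=(1+o(1))\,p/(2\tau)$, and no further. Here $o(1)$ refers to $\tau\to0$. We know of no earlier rigorous determination of the constant in this threshold.

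* For zero-inflated components, the minimax error therefore jumps from (1.1) to nearly zero. The location of the jump is asymptotically sharp for known covariance. For unknown covariance a factor of two remains open.

Section 2 gives the general theory and Section 3 locates the transition. Section 4 contains examples. The proofs are in the Appendix.

## 2 Linear Discriminant Analysis with Independent Components

A *source law* is a symmetric sub-Gaussian law $F$ on $\mathbb R$ with variance one. An observation from class $k=1,2$ is
$$
X=\mu_k+\Sigma^{1/2}Uz,\tag{2.1}
$$
where $z$ has i.i.d. entries with law $F$. The orthogonal matrix $U$ is Haar distributed, unobserved, and common to all observations. Given $U$, the observations are independent. We see $n_k$ training observations from class $k$, with means $\bar X_k$ and pooled covariance $S_n$, where $n=n_1+n_2$. Throughout we assume:

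* (C1) $p/n_k\to y_k\in(0,\infty)$, and we write $y=y_1y_2/(y_1+y_2)=\lim p/n$.
* (C2) $\Delta^2=(\mu_1-\mu_2)^T\Sigma^{-1}(\mu_1-\mu_2)$ is a positive constant.

The error of a possibly randomized classifier is the average of its two misclassification probabilities, taken over $U$, the training sample and the new observation. Let $R^*_{\rm un}(F)$ be the minimax error over all $(\mu_1,\mu_2,\Sigma)$ satisfying (C2). Let $R^*_{\rm kn}(F)$ be the minimax error when $\Sigma$ is given to the classifier. In both cases the classifier may use $F$ and $\Delta$. Statements about $R^*_{\rm un}$ assume $y<1$.

### 2.1 Dimension effect of LDA

When $\Sigma$ is known, the bias-corrected rule chooses class 1 if
$$
T_0=\Big(X-\frac{\bar X_1+\bar X_2}{2}\Big)^T\Sigma^{-1}(\bar X_1-\bar X_2)+\Big(\frac p{2n_1}-\frac p{2n_2}\Big)>0.
$$
When it is unknown, $\Sigma$ is replaced by $S_n$ and the last term is multiplied by $(n-2)/(n-p-3)$. The following is a routine consequence of random matrix theory.

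**Proposition 2.1.** *For every source law, the errors of these two rules converge to $E_{\rm kn}$ and $E_{\rm un}$ respectively, uniformly in the parameters.*

### 2.2 When the effect is unavoidable

Let $Z$ and $G$ be $\lfloor\alpha p\rfloor\times p$ matrices with i.i.d. entries from $F$ and $N(0,1)$ respectively. Define
$$
d_p(F,\alpha)=p^{-1}W_2(ZU^T,G),
$$
where $W_2$ is the quadratic Wasserstein distance between the two laws, for the Frobenius norm. Both matrices have norm of order $p$. So $d_p\to0$ means that they can be coupled with vanishing relative error. For $0<\varepsilon<1$, let $F_\varepsilon$ be the law of $\sqrt{1-\varepsilon^2}\,z+\varepsilon g$, where $z\sim F$ and $g\sim N(0,1)$ are independent.

**Theorem 2.1.** *Let $F$ be a source law with $d_p(F,\alpha)\to0$ for some $\alpha>1/y$. Then, for every $\varepsilon\in(0,1)$,*
$$
R^*_{\rm kn}(F_\varepsilon)\to E_{\rm kn},\qquad R^*_{\rm un}(F_\varepsilon)\to E_{\rm un}.\tag{2.2}
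$$

The hypothesis is much weaker than contiguity. It allows an error of $o(\sqrt p)$ in every observation, although the class means are only a bounded distance apart. The lower bound for $R^*_{\rm un}$ already holds when $\Sigma$ is a rank-one perturbation of $I_p$.

### 2.3 When the effect can be reduced

**Theorem 2.2.** *Let $F$ be a source law with $\liminf d_p(F,\alpha)>0$ for some $\alpha<1/y$. Then $\limsup R^*_{\rm kn}(F)<E_{\rm kn}$.*

Both situations occur widely.

**Proposition 2.2.** *Let $F$ be a source law.*

*(i) If $F$ is not normal, then $\liminf d_p(F,\alpha)>0$ for all large $\alpha$.*

*(ii) If $F$ has bounded support, there is $c_F>0$ such that $d_p(F_\varepsilon,\alpha)\to0$ whenever $(1-\varepsilon^2)(1+\alpha)\le c_F$.*

These results combine into a phase transition.

**Theorem 2.3.** *Let $F$ be a non-normal source law. Every sequence of dimensions has a subsequence, and a nondecreasing function $\alpha_c:(0,1)\to[0,\infty)$, such that along the subsequence and at every continuity point $\varepsilon$ of $\alpha_c$:*

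*(i) if $1/y<\alpha_c(\varepsilon)$, then (2.2) holds;*

*(ii) if $1/y>\alpha_c(\varepsilon)$, then $\limsup R^*_{\rm kn}(F_\varepsilon)<E_{\rm kn}$.*

*If $F$ has bounded support, then $\alpha_c(\varepsilon)\to\infty$ as $\varepsilon\to1$.*

The threshold depends neither on $\Delta$ nor on the balance between the classes. We use a subsequence because we have not proved that $d_p$ converges.

## 3 Zero-Inflated Components

We now locate the transition for
$$
F^\tau=\tau\delta_0+(1-\tau)N\big(0,(1-\tau)^{-1}\big),\qquad 0<\tau<1.
$$

### 3.1 Distance to a Gaussian matrix

An $m\times p$ matrix drawn from $F^\tau$ has about $\tau mp$ zeros, and a rotation has about $p^2/2$ free parameters. A rotation therefore cannot hide the zeros when $m>p/(2\tau)$. The next theorem shows that it hides them almost up to this point.

**Theorem 3.1.** *There are absolute constants $\tau_0,C_0>0$ such that, for $\tau\le\tau_0$,*
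$$
d_p(F^\tau,\alpha)\to0\qquad\text{whenever}\qquad \frac1\alpha>2\tau\Big(1+\frac{C_0}{\log(1/\tau)}\Big).
$$

### 3.2 Minimax error

**Theorem 3.2.** *(i) If $\tau\le\tau_0$ and $y>2\tau\{1+C_0/\log(1/\tau)\}$, then for every $\varepsilon\in(0,1)$,*
$$
R^*_{\rm kn}(F^\tau_\varepsilon)\to E_{\rm kn},\qquad R^*_{\rm un}(F^\tau_\varepsilon)\to E_{\rm un}.
$$

*(ii) If $y<2\tau$, then $\limsup R^*_{\rm kn}(F^\tau_\varepsilon)\le C/\log(1/\varepsilon)$.*

*(iii) If $y<\tau$, then $\limsup R^*_{\rm un}(F^\tau_\varepsilon)\le C\varepsilon$.*

*In (ii) and (iii), $\tau\in(0,1)$ is arbitrary and $C$ does not depend on $\varepsilon$.*

For small $\varepsilon$ the transition is thus all or nothing. On one side the zeros are useless for classification. On the other side the error falls far below $\Phi(-\Delta/2)$, the error of the oracle linear rule.

**Remark 3.1.** Theorem 2.1 and Theorem 3.2(ii) together imply that $\liminf d_p(F^\tau,\alpha)>0$ when $1/\alpha<2\tau$. Hence the constant 2 in Theorem 3.1 is optimal.

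**Remark 3.2.** The classifiers in Theorems 2.2 and 3.2(ii)–(iii) integrate or search over $p\times p$ matrices. We do not claim that they can be computed in polynomial time.

## 4 Examples

Take $n_1=n_2=p$ and $\Delta=2.56$, so that the normal Bayes error is 10%. Then $E_{\rm kn}\approx13\%$ and $E_{\rm un}\approx21\%$.

### 4.1 A few zeros

Let the law be $F^\tau_\varepsilon$ with $\tau$ small. If $\Sigma^{1/2}U$ were known, the rule in Section 5.7 would have error $O(\varepsilon)$. Without that knowledge, Theorem 3.2(i) shows that the minimax error is the 21% of LDA, for every $\varepsilon>0$.

### 4.2 Binary components

Let $F$ be uniform on $\{-1,1\}$. For $\varepsilon$ near one, Proposition 2.2(ii) and Theorem 2.1 show that the minimax errors are 13% and 21%. The proof of Theorem 3.2(ii) uses the law only through inequality (5.9), which holds here with $\tau=1$. So the limiting minimax error with known covariance tends to zero as $\varepsilon\to0$.

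## 5 Appendix

We write "whp" for "with probability tending to one", $\gamma$ for the standard Gaussian measure, and $\phi_t$ for the density of $N(0,tI_p)$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Two standard facts are used repeatedly. First, by Talagrand (1996) and Jensen's inequality,
$$
W_2(P,\gamma)^2\le2\,\mathrm{KL}(P\|\gamma)\le2\log\int(dP/d\gamma)^2d\gamma.\tag{5.1}
$$
Second, a 1-Lipschitz function $f$ on $SO(p)$ satisfies $\Pr(|f-Ef|>t)\le2e^{-cpt^2}$ (Meckes, 2019). Consequently, for absolute constants $c_0,C$ and every set $\mathcal G$ of Haar measure at least $1/2$,
$$
E\exp\{c_0\,p\,\mathrm{dist}(O,\mathcal G)^2\}\le C.\tag{5.2}
$$

**Lemma 5.1.** *Let $Z$ be $m\times p$ with i.i.d. entries from a source law, where $p/m\to y'\in(0,1)$. Put $V=Z^TZ/m$ and $\Pi=Z(Z^TZ)^{-1}Z^T$. For vectors $t,t'$ independent of $Z$ with bounded entries, and $j=0,1,2$,*
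$$
m^{-2}t^TZV^{-j}Z^Tt'=m^{-2}\,t^Tt'\operatorname{tr}V^{1-j}+o_P(1),\qquad \|V^{-1}Z^Tt/m\|_\infty=o_P(1).
$$
*Moreover $\Pi_{11}\to y'$ in probability. If $P$ projects onto one or two orthogonal such vectors with squared norms of order $m$, then $Z^T(I-P)Z\succeq cmI_p$ whp.*

*Proof.* The limit of $\Pi_{11}$, and the fact that the spectrum of $V$ stays in a compact subset of $(0,\infty)$, are standard (Bai and Silverstein, 2010). Apply a random signed permutation to the rows of $Z$, which leaves its law unchanged. For $A=ZV^{-j}Z^T/m$, the randomized form $t^TAt'$ has mean $t^Tt'\operatorname{tr}A/m$ and variance $O(\|A\|_F^2)=O_P(m)$. The bound on the maximum norm follows from Hoeffding's inequality for the signs. Finally, $\|P\Pi P\|\to y'$ and $Z^T(I-P)Z\succeq(1-\|P\Pi P\|)Z^TZ$. ∎

**Lemma 5.2.** *If $z\in\mathbb R^p$ has i.i.d. entries from a source law, then $h(z)-Eh(z)=o_P(\sqrt p)$, uniformly over 1-Lipschitz functions $h$.*

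*Proof.* Consider the set where $h$ is at most its median and $\|z\|_\infty\le\log p$. By the bounded difference inequality, $z$ whp differs from a point of this set in at most $p^{2/3}$ coordinates. It is then within $2p^{1/3}\log p$ of that point. The same holds for $-h$, and uniform integrability replaces the median by the mean. ∎

**Lemma 5.3.** *Fix $t>0$ and $x\in\mathbb R^p$. Let $H=H_0*\phi_t$, where $|\nabla H_0(x')|\le C(\sqrt p+|x'-x|)$ for all $x'$. Let the law of $w$ be invariant under signed permutations, with $|w|=O_P(1)$ and $\|w\|_\infty^2=O_P(\log p/p)$. Then $\|\nabla^2H(x)\|_F=O(\sqrt p)$ and*
$$
H(x+w)=H(x)+w^T\nabla H(x)+|w|^2\operatorname{tr}\nabla^2H(x)/(2p)+o_P(1).
$$

*Proof.* Let $c_\beta$ be the normalized Hermite coefficients of $g\mapsto H_0(x+\sqrt t\,g)$. The Gaussian Poincaré inequality gives $\sum_{\beta\ne0}c_\beta^2=O(p)$. With $u=w/\sqrt t$,
$$
H(x+w)=\sum_\beta c_\beta u^\beta/\sqrt{\beta!}.
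$$
This gives the bound on the Hessian.

Condition on the $|u_a|$ and group the terms with $|\beta|\ge3$ by the set $J$ of odd coordinates of $\beta$. Different groups are orthogonal. Within a group,
$$
\sum_\beta\frac{u^{2\beta}}{\beta!}\le\prod_{a\in J}u_a^2\sum_{l:\,|J|+2l\ge3}\frac{(\sum_au_a^4)^l}{l!}=O_P\Big(\frac{\log^2p}{p^2}\Big),
$$
uniformly in $J$, because $|J|+l\ge2$. By Cauchy–Schwarz these terms sum to $o_P(1)$. Under a random signed permutation, $w^T\nabla^2H(x)w$ has mean $|w|^2\operatorname{tr}\nabla^2H(x)/p$ and variance $O(\|\nabla^2H(x)\|_F^2\|w\|_\infty^4)=o_P(1)$. ∎

The next lemma is a Brascamp–Lieb inequality of the type proved by Carlen, Lieb and Loss (2004) and Barthe et al. (2011). We include their short argument.

**Lemma 5.4.** *Let $T_1,\dots,T_m\subset\{1,\dots,p\}$, with each index in at most $q/2$ of the sets. Let $f_i:SO(p)\to[1,\infty]$ be continuous and invariant under left multiplication by rotations within $T_i$ and within $T_i^c$. Then $E\prod_if_i\le\prod_i(Ef_i^q)^{1/q}$.*

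*Proof.* By monotone convergence we may take the $f_i$ bounded. Let $L_{ab}$ be the derivative along left rotation in the plane $(a,b)$. The Laplacian $\mathcal L=\sum_{a<b} L_{ab}^2$ commutes with each $L_{ab}$. Put $u_i=\log e^{t\mathcal L}f_i^q$ and $u=\sum_iu_i/q$. Integration by parts gives
$$
\frac d{dt}Ee^u=E\,e^u\sum_{a<b}\Big\{\frac1q\sum_i(L_{ab}u_i)^2-\frac1{q^2}\Big(\sum_iL_{ab}u_i\Big)^2\Big\}.
$$
This is nonnegative, because at most $q$ of the $L_{ab}u_i$ are nonzero for each pair $(a,b)$. Now compare $t=0$ with $t=\infty$. ∎

Put $\psi(s)=-\frac12\log(1-s^2)$ and $\psi_2(s)=\{\psi(s)-\psi(1/2)\}_+$.

**Lemma 5.5.** *Let $s_1,\dots,s_k$ be the singular values of a $k\times k$ submatrix of a Haar orthogonal matrix, with $k\le p/100$. For large $p$ and $0\le q\le p-2k-1$, we have $E\exp\{q\sum_j\psi_2(s_j)\}\le2$.*

*Proof.* Put $a=(p-2k-1)/2$. The joint density of the $\lambda_j=s_j^2$ is proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\prod_j\lambda_j^{-1/2}(1-\lambda_j)^a$ (Muirhead, 1982). Tilt it by $\exp\{q\sum_j\psi_2(s_j)\}$ and condition on $\lambda_2,\dots,\lambda_k$.

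Since $q\le2a$, the unnormalized mass of $\{\lambda_1\ge1/4\}$ is at most $(3/4)^a$. For every $x$, the average of $\log|\lambda-x|$ over $\lambda\in[0,1/8]$ is at least $-\log(16e)$. By Jensen's inequality the mass of $[0,1/8]$ is then at least $\frac18(7/8)^a(16e)^{-k}$. So the tilted probability that some $\lambda_j\ge1/4$ is at most $8k(6/7)^a(16e)^k\le1/2$. Outside this event the tilt equals one, so its normalizing constant is at most 2. ∎

### 5.1 Proof of Proposition 2.1

Both rules are affine invariant. We may therefore use *source coordinates*, in which $\Sigma^{1/2}U=I_p$. In these coordinates $\mu_1-\mu_2$ is a vector $\theta$, uniform on the sphere of radius $\Delta$ and independent of the source vectors. For the two classes,
$$
T_0=z^T(\theta+\bar z_1-\bar z_2)\pm\Delta^2/2+o_P(1).\tag{5.3}
$$
The vector $\theta+\bar z_1-\bar z_2$ has squared norm $\Delta^2+y_1+y_2+o_P(1)$ and vanishing maximum norm. Lindeberg's theorem gives the limit $E_{\rm kn}$.

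For the second rule, $(n-2)S_n=nV-\sum_kn_k\bar z_k\bar z_k^T$. By Lemma 5.1 and the Marčenko–Pastur law, the forms $u^TV^{-j}u'$, with $u,u'\in\{\theta,\bar z_1,\bar z_2\}$ and $j=1,2$, have limits that do not depend on $F$. Also $\|V^{-1}u\|_\infty\to0$. By the Woodbury formula, the conditional mean and variance of the score have the same limits as for normal data, and Lindeberg's theorem again applies. The limit is thus the one in Proposition 2.1 of Wang and Jiang (2018), which is $E_{\rm un}$. ∎

### 5.2 Proof of Theorem 2.1

*Step 1: Fisher information.* Fix $\eta>0$ with $1/y+\eta<\alpha$, and put $m=n+\lfloor\eta p\rfloor$. Let $\Xi=ZU^T$ be the $m\times p$ noise matrix for $F_\varepsilon$, with rows $\xi_i$. Write its density with respect to $\gamma$ as $e^\Lambda$.

The law of $\Xi$ is $P_s$, where $e^{-2s}=1-\varepsilon^2$ and $(P_t)$ is the Ornstein–Uhlenbeck flow started from the corresponding law $P_0$ for $F$. Convexity of relative entropy gives $\mathrm{KL}(P_{s/2}\|\gamma)\le C\,W_2(P_0,\gamma)^2=o(p^2)$. The relative Fisher information equals $-\frac d{dt}\mathrm{KL}(P_t\|\gamma)$ and is nonincreasing (Bakry, Gentil and Ledoux, 2014). Hence
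$$
E\|\nabla\Lambda(\Xi)\|_F^2=o(p^2).\tag{5.4}
$$

*Step 2: the prior.* Give the training observations the labels $t_i=n_2/n$ in class 1 and $t_i=-n_1/n$ in class 2. Let $\mathcal I$ be the interval of length one between these values. Let $v$ be uniform on the unit sphere and independent of $\Xi$, and set
$$
x_i=\Sigma^{1/2}(\xi_i+\Delta t_iv),\qquad\Sigma^{-1/2}=I_p+(a-1)vv^T.
$$
Condition (C2) holds. This prior is modeled on that of Kiefer and Schwartz (1965).

Row 0 is the new observation. The other $\lfloor\eta p\rfloor-1$ additional rows have independent uniform labels in $\mathcal I$. We give these rows and their labels to the classifier, which can only help it. In Steps 3 and 4, the label $t_0$ is also uniform on $\mathcal I$.

Let $\mathbf X$ be the matrix with rows $x_i$, let $N=E|t|^2$, and put
$$
\lambda=p-m+(m+\Delta^2N)/a^2,\qquad M=(a^2-1)\mathbf X^T\mathbf X+\lambda I_p.
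$$
For known $\Sigma$ take $a=1$, so that $M=(p+\Delta^2N)I_p$. For unknown $\Sigma$ take $a^2=(m+\Delta^2N)/(m-p)$, so that $\lambda=0$. In both cases $\|M^{-1}\|=O_P(1/p)$; in the second this follows from Lemma 5.1.

*Step 3: the posterior mean.* We have $\Xi=\mathbf X+bv^T$ with $b=(a-1)\mathbf Xv-\Delta t$. Up to a constant, the log posterior density of $v$ given $(\mathbf X,t)$ is
$$
\ell(v)=-\tfrac12(a^2-1)|\mathbf Xv|^2+a\Delta t^T\mathbf Xv+\Lambda(\mathbf X+bv^T).
$$
The gradient of the last term is
$$
(1-a^{-1})\nabla\Lambda^T\Xi v-a^{-1}\Delta\nabla\Lambda^Tt+(a-1)\mathbf X^T\nabla\Lambda\,v.
$$
Each summand has expected norm $o(p)$, by (5.4). For the first and third, use that $v$ is independent of $\Xi$ and that $\|\Xi\|$ and $\|\mathbf X\|$ are $O(\sqrt p)$ in $L^2$. For the second, distinct rows of $\nabla\Lambda$ are uncorrelated by sign symmetry.

Since $a\mathbf Xv=\Xi v+\Delta t$, we also have, in $L^1$,
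$$
a^2|\mathbf Xv|^2=m+\Delta^2N+o(p),\qquad a\,t^T\mathbf Xv=\Delta N+o(p).
$$
Hence $v^T\nabla\ell+p-1=\lambda+o(p)$ in $L^1$. Integration by parts on the sphere gives
$$
E\big[\nabla\ell-(v^T\nabla\ell+p-1)v\mid\mathbf X,t\big]=0.
$$
Therefore $\hat v=E[v\mid\mathbf X,t]$ satisfies $\hat v=a\Delta M^{-1}\mathbf X^Tt+e$, with $|e|=o_P(1)$. Now $\sum_i(x_i^Te)^2=o_P(p)$, and $e$ is a symmetric function of the $\lfloor\eta p\rfloor$ exchangeable additional pairs $(x_i,t_i)$. It follows that $x_0^Te=o_P(1)$.

*Step 4: the score of the new label.* Let $p_u$ be the density of $\mathbf X$ and the additional labels given $t_0=u$. Then
$$
\partial_u\log p_u=\Delta\,E[v^T\xi_0-v^T\nabla_0\Lambda\mid\mathbf X,t],
$$
where $\nabla_0$ is the gradient in row 0. This score is bounded in $L^2$. By (5.4), $E(v^T\nabla_0\Lambda)^2=E\|\nabla\Lambda\|_F^2/(mp)\to0$. Also $v^T\xi_0=av^Tx_0-\Delta u$. So Step 3 gives
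$$
\partial_u\log p_u=\zeta-u\Delta^2(1-a^2x_0^TM^{-1}x_0)+o_P(1),\qquad\zeta=a^2\Delta^2x_0^TM^{-1}\sum_{i\ne0}t_ix_i.
$$
The statistic $\zeta$ does not involve $u$.

For $a=1$ we use $|x_0|^2/p\to1$. In the other case, the column spaces of $\mathbf X$ and $\Xi$ share a subspace of dimension $p-1$. The diagonals of their projection matrices therefore differ by at most 2 in $\ell_1$. Exchangeability and Lemma 5.1 give $x_0^T(\mathbf X^T\mathbf X)^{-1}x_0=p/m+o_P(1)$. Substituting,
$$
\partial_u\log p_u=\zeta-\kappa u+o_P(1),\qquad
\kappa=\lim\frac{\Delta^4}{\Delta^2+p/N}\ \text{ or }\ \lim\frac{\Delta^4(1-p/m)}{\Delta^2+p/N},\tag{5.5}
$$
in the two cases respectively. In particular, $\zeta$ is tight under $\int_{\mathcal I}p_u\,du$.

*Step 5: conclusion.* On $\{|\zeta|\le K\}$ the remainder in (5.5) is bounded in $L^2$, so it tends to zero in $L^1$. Integrating the derivative in $u$ of $p_ue^{-u\zeta+\kappa u^2/2}$ gives, for every $K$,
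$$
\sup_{u\in\mathcal I}\int_{|\zeta|\le K}\big|p_u-p_0e^{u\zeta-\kappa u^2/2}\big|\to0.\tag{5.6}
$$
Let $\nu$ be a vague subsequential limit of the law of $\zeta$ under $p_0$. By (5.6), the limit under $p_u$ is $e^{u\zeta-\kappa u^2/2}\nu$. Its mass is at most one for each $u$, and by tightness its average mass is one. Thus $\int e^{u\zeta}d\nu=e^{\kappa u^2/2}$ for almost every $u$ in an interval, which forces $\nu=N(0,\kappa)$.

The Bayes error is $\frac12\int\min(p_{n_2/n},p_{-n_1/n})$. By (5.6), its lower limit is at least $\Phi(-\sqrt\kappa/2)$. As $\eta\to0$, the limits of $p/m$ and $p/N$ tend to $y$ and $y_1+y_2$. This proves the lower bounds, and Proposition 2.1 gives the upper bounds. ∎

### 5.3 Proof of Theorem 2.2

*A common scheme.* The following scheme is used here and in Section 5.7. Fix a small $\eta>0$, and set aside two batches of $\lfloor\eta p\rfloor$ observations from each class.

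The means of the first batches are subtracted from the remaining $m=n-4\lfloor\eta p\rfloor$ observations. This gives residuals $x_1,\dots,x_m$. In source coordinates, $x_i$ equals $z_i$ minus one of two centering vectors. These have norm $O_P(1)$ and maximum norm $o_P(1)$.

From the residuals we build a function $H$. With $\tilde X_k$ the means of the second batches, put
$$
T_H=H(X-\tilde X_2)-H(X-\tilde X_1).
$$
Each construction of $H$ will be equivariant. In source coordinates, $\theta$ is then independent of $H$ and the source vectors, and the error does not depend on the parameters. Whenever the expansion of Lemma 5.3 holds at the new source vector $z$, we get for the two classes
$$
T_H=(\theta+\tilde z_1-\tilde z_2)^T\nabla H(z)\pm\Delta^2\operatorname{tr}\nabla^2H(z)/(2p)+o_P(1).\tag{5.7}
$$
Suppose that whp $\operatorname{tr}\nabla^2H(z)\ge Ap>0$ and $|\nabla H(z)|^2\le Bp$. By Chebyshev's inequality, the rule $T_H>0$ then satisfies
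$$
\limsup\text{error}\le\frac{4(\Delta^2+2/\eta)B}{\Delta^4A^2}.\tag{5.8}
$$

*Construction of $H$.* Take $\Sigma=I_p$ and $\alpha+4\eta<1/y$. Centering moves the noise matrix by $O(\sqrt p)$ in $L^2$. So the residual matrix is at $W_2$ distance at least $cp$ from a Gaussian matrix. Couple its rows to Gaussian rows one at a time, using $W_1$-optimal couplings of the conditional laws. Since $EY^2\le(EY)^{2/3}(EY^4)^{1/3}$ for $Y\ge0$, some index $i$ satisfies
$$
E\,W_1\big(\mathrm{law}(x_i\mid x_1,\dots,x_{i-1}),\gamma\big)\ge c\sqrt p.
$$
Kantorovich duality gives a 1-Lipschitz function $h$, built from $x_1,\dots,x_{i-1}$, with $\int h\,d\gamma=0$ and $Eh(Uz)\ge c\sqrt p$, after decreasing $c$. To make it equivariant, first apply an independent Haar rotation to all the data. By the regularization of Lasry and Lions (1986), and with a smaller $c$, we may also assume that $\nabla h$ is $C/\sqrt p$-Lipschitz.

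Let $(Q_s)$ be the Ornstein–Uhlenbeck semigroup and put $H=-\sqrt p\int_{s_0}^\infty Q_sh\,ds$. Then $|\nabla H|\le\sqrt p$, $\|\nabla^2H\|\le C$, and Lemma 5.3 applies with $t=e^{2s_0}-1$. Moreover
$$
\operatorname{tr}\nabla^2H(x)-x^T\nabla H(x)=\sqrt p\,Q_{s_0}h(x).
$$

*The gain.* Work in source coordinates and condition on the training data outside the second batches. By Lemma 5.2, the quantities $\operatorname{tr}\nabla^2H(z)/p$, $z^T\nabla H(z)/p$ and $|\nabla H(z)|^2/p$ are within $o_P(1)$ of their conditional means $a_1,a_2,a_3$. These means are bounded. For small $s_0$, the last display gives $E(a_1-a_2)\ge c/2$.

The linear terms in (5.3) and (5.7) are jointly asymptotically normal. To see this, first fix $z$ and apply the central limit theorem to $\theta$ and the second batches. What remains of (5.3) is a linear form in $z$ with uniformly small coefficients. The covariance of the two linear terms is $(\Delta^2+y_1+y_2)a_2+o_P(1)$. So the rule $T_0+\omega T_H>0$ has error
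$$
E\,\Phi\left(-\frac{\Delta^2(1+\omega a_1)}{2\sqrt{(\Delta^2+y_1+y_2)(1+2\omega a_2)+\omega^2(\Delta^2+2/\eta)a_3}}\right)+o(1).
$$
This is at most $E_{\rm kn}-c'\omega+C\omega^2+o(1)$. A small $\omega>0$ completes the proof. ∎

### 5.4 Proof of Proposition 2.2

(i) Choose a 1-Lipschitz $h$ on $\mathbb R$ with $\int h\,d\gamma=0$ and $\int h\,dF=c>0$, and let $m=\lfloor\alpha p\rfloor$. Use Gaussian concentration and a $c/8$-net of $O(p)$ in operator norm, of size $C^{p^2}$. For large $\alpha$ they give $\sup_{O}\sum_{i,j}h((GO)_{ij})\le cmp/2$ whp. Under any coupling, $\|ZU^T-G\|_F=\|Z-GU\|_F\ge c\sqrt{mp}/3$ whp.

(ii) Put $\rho=1-\varepsilon^2$ and $\beta=\rho/(1-\rho^2)$. Let $L$ be the density of $F_\varepsilon^{\otimes p}$ with respect to $\gamma$. By Mehler's formula, with $z,z'$ independent from $F^{\otimes p}$,
$$
K_\rho(O):=\int L(x)L(Ox)\,d\gamma=(1-\rho^2)^{-p/2}E\exp\{\beta z^TOz'-\beta\rho(|z|^2+|z'|^2)/2\}.
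$$
By (5.1) it suffices to show that $EK_\rho^m=e^{o(p^2)}$. By sign symmetry we may take $O\in SO(p)$. Let $h=\log K_\rho$, with $\rho$ small.

*Smoothness.* We use the decomposition of Bauerschmidt and Bodineau (2019). Put $J=\beta\left(\begin{smallmatrix}I&O\\O^T&I\end{smallmatrix}\right)\succeq0$. The tilted law of $(z,z')$ is a mixture of product laws with external field $J^{1/2}u$. Since $F$ is bounded and $\|J\|\le2\beta$, the law of $u$ is symmetric and $\frac12$-strongly log-concave.

The conditional mean of $(z,z')$ is an odd Lipschitz function of $u$. By the Poincaré inequality, it and $(z,z')$ have second moment matrices of bounded norm. Splitting the variance according to $u$ and using the Poincaré inequality again gives $\operatorname{Var}(z^TAz')\le C\|A\|_F^2$. So the Euclidean gradient and Hessian of $h$ have operator norm at most $C\beta$. On $SO(p)$, the function $h$ is therefore $C\beta\sqrt p$-Lipschitz, and its Riemannian Hessian has norm at most $C\beta$. In particular $h-Eh$ is uniformly sub-Gaussian, so that $EK_\rho^2\le C(EK_\rho)^2$.

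*The variance of $h$ vanishes.* Let $\ell_j$ be the radial Laguerre polynomials, defined by
$$
\sum_jt^j\ell_j(x)=(1-t)^{-p/2}e^{-t|x|^2/(2-2t)},\qquad \|\ell_j\|_{L^2(\gamma)}^2=\binom{j+p/2-1}{j}.
$$
Then $EK_\rho=\sum_j\rho^{2j}\{E\ell_j(z)\}^2/\|\ell_j\|^2$. The mean of the generating function is $\{1+O(|t|^2)\}^p$ for $|t|\le1/2$. Cauchy's estimate at radius $\min(1/2,\sqrt{j/p})$ gives $|E\ell_j(z)|\le C^j\|\ell_j\|$. Hence $EK_{2\rho}$ and $EK_{2\rho}^2$ are bounded for small $\rho$.

Now $EK_\rho^2$ is the squared norm of the projection of $L(x)L(x')$ onto functions of $(|x|^2,|x'|^2,x^Tx')$. The part orthogonal to polynomials of degree $d$ in these three variables contributes at most $4^{-d}EK_{2\rho}^2$. The rest is determined by finitely many moments of the three standardized variables. These converge to the moments of $N(0,I_3)$ under $\gamma$, and of $N(0,\operatorname{diag}(\sigma^2,\sigma^2,1))$ under $F_\varepsilon$, for some $\sigma>0$. The same argument applies to $EK_\rho$ and the single variable $|x|^2$. With $\chi=1+\chi^2(N(0,\sigma^2)\|N(0,1))$, we obtain $EK_\rho\to\chi$ and $EK_\rho^2\to\chi^2$. Thus $\operatorname{Var}h\to0$.

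*Conclusion.* Let $\mathcal L$ be the Laplace–Beltrami operator of $SO(p)$, whose Ricci curvature is $O(p)$. Bochner's formula gives $E(\mathcal Lh)^2=O(p^2)$. Hence $E|\nabla h|^2=-E(h-Eh)\mathcal Lh=o(p)$. There is thus a set $\mathcal G$ of measure at least $1/2$ on which $h=O(1)$ and $|\nabla h|=o(\sqrt p)$. Taylor's formula along geodesics gives $h(O)\le o(p)+C\beta\,\mathrm{dist}(O,\mathcal G)^2$. When $C\beta\alpha\le c_0$, (5.2) completes the proof. ∎

### 5.5 Proof of Theorem 2.3

The quantity $d_p(F_\varepsilon,\alpha)$ is nondecreasing in $\alpha$, and it is nonincreasing and equicontinuous in $\varepsilon$. Choose a subsequence along which it converges for all $\varepsilon$ and all rational $\alpha\ge0$. Let $\alpha_c(\varepsilon)$ be the supremum of the rational $\alpha$ for which the limit is zero. Proposition 2.2 shows that $\alpha_c$ is finite and gives its behavior as $\varepsilon\to1$. Theorem 2.2 gives (ii).

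In case (i), continuity gives $\varepsilon'<\varepsilon$ with $1/y<\alpha_c(\varepsilon')$. Since $F_\varepsilon=(F_{\varepsilon'})_\delta$ for some $\delta\in(0,1)$, Theorem 2.1 applies. ∎

### 5.6 Proof of Theorem 3.1

Let $m=\lfloor\alpha p\rfloor$, $k=\lfloor\tau p\rfloor$ and $\eta=C_2/\log(1/\tau)$, where the absolute constant $C_2$ is fixed in Step 4. For $C_0$ large and $\tau_0$ small, the hypothesis gives
$$
2(1+\eta)^2\tau\alpha<1-2\tau .
$$

*Step 1: a conditional second moment.* Let $T_1,\dots,T_m$ be independent uniform $k$-subsets of $\{1,\dots,p\}$. Call this family *regular* if

* each index lies in at most $(1+\eta)\tau m$ of the sets, and
* $\big||T_i\cap T_j|-\tau^2p\big|\le p^{2/3}$ for all $i\ne j$.

The family is regular whp. Let $P_T$ be the coordinate projection onto $T$. Condition on regularity and, given the sets and $U$, draw independent rows
$$
x_i\sim N\big(0,\,(1-\tau)^{-1}U(I+pP_{T_i})^{-1}U^T\big).
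$$
Let $P'$ be the resulting law. Coupling the zero sets shows that $P'$ is at $W_2$ distance $o(p)$ from the law of $ZU^T$. By (5.1), it suffices to prove that $\int(dP'/d\gamma)^2d\gamma\le e^{o(p^2)}$.

This integral equals $E\prod_iK(T_i,T_i',O)$, for two independent regular families and a Haar matrix $O$. With $c_\tau=(1-2\tau)/(1-\tau)$, Gaussian integration gives
$$
K(T,T',O)=(1-\tau)^{p/2}(1+p)^k\det\big(c_\tau I+pP_T+pOP_{T'}O^T\big)^{-1/2}.
$$
We may take $O\in SO(p)$. Let $s_1,\dots,s_k$ be the singular values of the $T\times T'$ submatrix of $O$. The eigenvalues of $P_T+OP_{T'}O^T$ are the numbers $1\pm s_j$ and $p-2k$ zeros. With $\Psi=\sum_j\psi(s_j)$, it follows that
$$
\log K\le\Psi+\tfrac p2\{\log(1-\tau)-(1-2\tau)\log c_\tau\}+O(1).
$$
The product $\prod_j(1-s_j^2)$ is Wilks' statistic. It is distributed as a product of independent $\mathrm{Beta}((p-k-j+1)/2,k/2)$ variables, $j\le k$. Hence
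$$
-\frac2pE\Psi\to\int_0^\tau\log\frac{1-\tau-x}{1-x}\,dx=\log(1-\tau)-(1-2\tau)\log c_\tau,
$$
and so $\log K\le\Psi-E\Psi+o(p)$.

Fix a smooth even function $\psi_1$ that equals $\psi$ on $[0,1/2]$, and is nondecreasing and at most $\psi$ on $[0,1)$. Then $\psi\le\psi_1+\psi_2$. Let $\Psi_{l,i}(O)=\sum_j\psi_l(s_j)$ for the pair $(T_i,T_i')$. Apply Hölder's inequality with exponents $1+\eta$ and $r=1+1/\eta$. It then suffices to bound each of
$$
E\exp\Big\{(1+\eta)\sum_i\Psi_{2,i}\Big\}\quad\text{and}\quad E\exp\Big\{r\sum_i(\Psi_{1,i}-E\Psi_{1,i})\Big\}
$$
by $e^{o(p^2)}$.

*Step 2: the singular part.* Fix two regular families and apply Lemma 5.4 with $q=2(1+\eta)\tau m$. For large $p$ we have $(1+\eta)q\le p-2k-1$. Lemma 5.5 then bounds the first expectation by $2^{m/q}=O(1)$. This step produces the constant 2.

*Step 3: gradients of the smooth part.* Let $M(O)$ be the Euclidean gradient of $\Psi_1=\sum_j\psi_1(s_j)$ for a pair $(T,T')$. Write $\Psi_1$ as half the trace of $\psi_1$ applied to the symmetric dilation of $P_TOP_{T'}$. This shows that $\|M\|\le C$ on contractions, and that the second derivative in a direction $A$ is at most $2C_1\|P_TAP_{T'}\|_F^2$ in absolute value. Here $C_1$ is an absolute constant. Put
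$$
b=p^{-1}E\langle M,O\rangle=p^{-1}E\sum_js_j\psi_1'(s_j)\ge0,\qquad\tilde M=M-bO.
$$
We claim that $E\langle\tilde M_1,\tilde M_2\rangle=o(p)$, uniformly over pairs $(T_1,T_1')$ and $(T_2,T_2')$ for which $|T_1\cap T_2|$ and $|T_1'\cap T_2'|$ are within $p^{2/3}$ of $\tau^2p$.

Let $P_i=P_{T_i}$, $Q_i=OP_{T_i'}O^T$ and $g(s^2)=\psi_1'(s)/s$. Then $M_iO^T=g(P_iQ_iP_i)P_iQ_i$. The pairs $(P_1,P_2)$ and $(Q_1,Q_2)$ are asymptotically free (Collins and Śniady, 2006). That is, alternating products of centered polynomials in the two pairs have expected trace $o(p)$.

Approximate $g$ uniformly by polynomials. Then $\tilde M_iO^T$ is approximated in operator norm by linear combinations of nonempty alternating words in $P_i-\tau I$ and $Q_i-\tau I$. The constant term is removed by the choice of $b$. By assumption, $(P_1-\tau I)(P_2-\tau I)$ and $(Q_1-\tau I)(Q_2-\tau I)$ have trace $o(p)$. So a word for $i=1$ times a word for $i=2$ is again an alternating product of asymptotically centered factors. This proves the claim.

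The functions $\Psi_1$ and $\langle\tilde M_1,\tilde M_2\rangle$ are $C\sqrt p$-Lipschitz in $O$. Each deviates from its mean by more than $p^{2/3}$ with probability at most $2e^{-cp^{4/3}}$. There are at most $16^p$ choices of sets. So there is a closed set $\mathcal G$ of measure at least $1/2$ on which none of these deviations occurs. For every $O_0\in\mathcal G$ and every two regular families,
$$
\Big\|\sum_i\tilde M_i(O_0)\Big\|_F^2\le Cmp+m^2o(p)=o(p^3).
$$

*Step 4: the smooth part.* Given $O$, let $O_0$ be a nearest point of $\mathcal G$ and put $A=O-O_0$. Note that $A$ does not depend on the sets. We have $\|A\|_F\le2\sqrt p$ and $b\langle O_0,A\rangle\le0$. Taylor's formula and Step 3 give, uniformly over regular families,
$$
\sum_i\{\Psi_{1,i}(O)-E\Psi_{1,i}\}\le o(p^2)+C_1\sum_i\sum_{j\in T_i}\sum_{l\in T_i'}A_{jl}^2.
$$
Now average over the $T_i'$, dropping their regularity at the cost of a factor $1+o(1)$. The numbers $w_{il}=rC_1\sum_{j\in T_i}A_{jl}^2$ lie in $[0,4rC_1]$. By the comparison of sampling with and without replacement (Hoeffding, 1963),
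$$
E\exp\Big\{\sum_i\sum_{l\in T_i'}w_{il}\Big\}\le\exp\Big\{\tau\sum_{i,l}(e^{w_{il}}-1)\Big\}\le\exp\big\{\tau rC_1e^{4rC_1}\,p\,\|A\|_F^2\big\}.
$$
The last step uses that each index lies in at most $(1+\eta)\tau m\le p$ of the $T_i$.

With $C_2=8C_1$, the coefficient $\tau rC_1e^{4rC_1}$ is $O(\sqrt\tau\log(1/\tau))$. It is below $c_0$ when $\tau_0$ is small. Since $\|A\|_F=\mathrm{dist}(O,\mathcal G)$, (5.2) completes the proof. ∎

### 5.7 Proof of Theorem 3.2

Part (i) follows from Theorems 2.1 and 3.1. For the other parts we use the scheme of Section 5.3, and write $\alpha=\lim m/p=1/y-4\eta$. We may assume that $\varepsilon$ is small. The constants $c,C$ do not depend on $\varepsilon$.

**Part (ii).** Take $\Sigma=I_p$, and choose $\eta$ so that $3\delta:=\tau-1/(2\alpha)>0$. Put $L=\log(1/\varepsilon)$.

*Learning a concentrated density.* We use a progressive mixture, as in Yang and Barron (1999). Let $f$ be the density of a source vector. Let $\hat f_i$ be the Bayes predictive density of $x_i$ given $x_1,\dots,x_{i-1}$, in the model $f(O^Tx)$ with Haar prior on $O$. Their average has the form $\nu*\phi_{\varepsilon^2}$ for a probability measure $\nu$. The construction is equivariant, so we pass to source coordinates.

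The density of $F^\tau_\varepsilon$ is at least $c\varepsilon^{-1}e^{-x^2/(2\varepsilon^2)}$, and also at least $ce^{-x^2/2}$. Use the first bound at the coordinates that were zero before the noise was added, and the second elsewhere. Then whp, for all $i$ and all $O$ with $\|O-I\|\le\varepsilon$,
$$
\log f(O^Tx_i)\ge\tau pL-Cp.\tag{5.9}
$$
These matrices $O$ have Haar measure at least $(c\varepsilon)^{p^2/2}$ (Szarek, 1998). Since $\prod_i\hat f_i(x_i)=\int\prod_if(O^Tx_i)\,dO$, we get $m^{-1}\sum_i\log\hat f_i(x_i)\ge2\delta pL$.

Each term is at most $pL$, so at least $\delta m$ terms are at least $\delta pL$. By Azuma's inequality, whp there is an $i$ for which the event $\log\hat f_i(x_i)\ge\delta pL$ has probability at least $\delta/2$, given the earlier residuals and the centering batches.

For $t>0$ define $D_t\ge0$ by
$$
D_t(x)^2=-2t\log\int e^{-|x-w|^2/(2t)}d\nu(w)=\min_\pi\Big\{\int|x-w|^2d\pi(w)+2t\,\mathrm{KL}(\pi\|\nu)\Big\}.
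$$
The second expression shows that $D_t$ is 1-Lipschitz and that $D_t^2/t$ is nonincreasing in $t$. It also gives $D_t^2*\phi_t\le D_t^2+tp$.

Since $\nu*\phi_{\varepsilon^2}\ge\hat f_i/m$, the event above implies $D_{\varepsilon^2}(x_i)^2\le2\varepsilon^2(1-\delta)pL$. Now fix the training data, and hence $\nu$. Up to a bounded centering shift, a new source vector $z$ satisfies this inequality with probability at least $\delta/2$. By Lemma 5.2, whp
$$
D_{\varepsilon^2}(z)^2\le2\varepsilon^2(1-\delta)pL+o(p).\tag{5.10}
$$

*The classifier.* Put
$$
h_t=-\log(\nu*\phi_t)=\frac{D_t^2}{2t}+\frac p2\log(2\pi t),\qquad g_t=h_t*\phi_t,\qquad H=\int_{\varepsilon^2}^1g_t\,dt.
$$
The heat equation gives $\partial_th_t=\frac12\operatorname{tr}\nabla^2h_t-\frac12|\nabla h_t|^2$. Hence $\partial_tg_t\le\operatorname{tr}\nabla^2g_t$. Using $g_1\ge0$ and (5.10),
$$
\operatorname{tr}\nabla^2H(z)\ge g_1(z)-g_{\varepsilon^2}(z)\ge\delta pL-Cp.
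$$
For $t\ge\varepsilon^2$ we have $|\nabla h_t(x)|\le D_t(x)/t\le(\sqrt{3tpL}+|x-z|)/t$. Integrating gives $|\nabla H(z)|^2\le CpL$. The same bound shows that Lemma 5.3 applies with $t=\varepsilon^2$. Now (5.8) bounds the limiting error by $C/L$.

**Part (iii).** Choose $\eta$ and $\tau'$ with $1/\alpha<\tau'<\tau$. Let $\hat S=m^{-1}\sum_ix_ix_i^T$. By Lemma 5.1, its spectrum in source coordinates lies whp in a fixed interval $[c,C]$. Select a $p\times p$ matrix $W$, with rows $w_j$, such that
$$
cI\preceq W\hat SW^T\preceq CI,\qquad\#\{i:|w_j^Tx_i|\le\sqrt\varepsilon\}\ge\tau'm\ \text{ for every }j.
$$
The matrix $(\Sigma^{1/2}U)^{-1}$ qualifies whp. To make the selection equivariant, first whiten by $\hat S$ and apply an independent Haar rotation. In source coordinates, the singular values of $W$ are bounded above and below.

We claim that, for some $K=K(\alpha,\tau')$, whp every slab $\{|w^Tx|\le1\}$ containing $\tau'm$ of the vectors $z_1,\dots,z_m$ has probability at least $1/K$. Draw $Km$ further source vectors. A slab violating the claim contains at most $2m$ of them with probability at least $1/2$. By Sauer's lemma, slabs cut out at most $(CK)^{p+1}$ subsets of the pooled sample. Under a random split, a given subset of size at most $3m$ has $\tau'm$ points in the original sample with probability at most $8^mK^{-\tau'm}$. Since $\tau'\alpha>1$, the union bound tends to zero for large $K$. This proves the claim.

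For all but $O_P(1)$ indices $j$, centering changes $w_j^Tx_i$ by at most $\sqrt\varepsilon$. For these $j$, the claim gives $\Pr(|w_j^Tz|\le2\sqrt\varepsilon)\ge1/K$. Given the zero pattern of $z$, the variable $w_j^Tz$ is $N(0,V_j)$ for some $V_j$. It follows that $\Pr(V_j\le16K^2\varepsilon)\ge1/(2K)$.

Take $H(x)=-\sum_j\exp\{-(w_j^Tx)^2/(2\varepsilon)\}$. Then $|\nabla H|^2\le Cp/\varepsilon$ and, given $W$,
$$
E\operatorname{tr}\nabla^2H(z)=\sum_j|w_j|^2\,E\frac{\sqrt\varepsilon}{(\varepsilon+V_j)^{3/2}}\ge\frac{cp}\varepsilon.
$$
By Lemma 5.2, the trace is within $o_P(p)$ of its mean. For the shifts $w$ occurring in $T_H$, the third-order Taylor remainder is $O(\sum_j|w_j^Tw|^3)=o_P(1)$. The second-order term is handled as in Lemma 5.3. So (5.7) holds, and (5.8) bounds the limiting error by $C\varepsilon$. ∎

## References

Auddy, A. and Yuan, M. (2025). Large-dimensional independent component analysis: statistical optimality and computational tractability. *Ann. Statist.* 53.

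Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Barbier, J., Camilli, F., Ko, J. and Okajima, K. (2025). Phase diagram of extensive-rank symmetric matrix factorization beyond rotational invariance. *Phys. Rev. X* 15.

Barthe, F., Cordero-Erausquin, D., Ledoux, M. and Maurey, B. (2011). Correlation and Brascamp–Lieb inequalities for Markov semigroups. *Int. Math. Res. Not.* 2011.

Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276.

Carlen, E. A., Lieb, E. H. and Loss, M. (2004). A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *J. Geom. Anal.* 14.

Collins, B. and Śniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.* 264.

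Das Gupta, S. (1965). Optimum classification rules for classification into two multivariate normal populations. *Ann. Math. Statist.* 36.

Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: ridge regression and classification. *Ann. Statist.* 46.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Kabashima, Y., Krzakala, F., Mézard, M., Sakata, A. and Zdeborová, L. (2016). Phase transitions and sample complexity in Bayes-optimal matrix factorization. *IEEE Trans. Inform. Theory* 62.

Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. *Ann. Math. Statist.* 36.

Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.* 55.

Lolas, P. (2020). Regularization in high-dimensional regression and classification via random matrix theory. arXiv:2003.13723.

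Mai, X. and Liao, Z. (2024). The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. arXiv:2410.05609.

Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Montanari, A., Ruan, F., Saeed, B. and Sohn, Y. (2023). Universality of max-margin classifiers. arXiv:2310.00176.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Pesce, L., Krzakala, F., Loureiro, B. and Stephan, L. (2023). Are Gaussian data all you need? Extents and limits of universality in high-dimensional generalized linear estimation. arXiv:2302.08923.

Raudys, Š. and Young, D. M. (2004). Results in statistical discriminant analysis: a review of the former Soviet Union literature. *J. Multivariate Anal.* 89.

Szarek, S. J. (1998). Metric entropy of homogeneous spaces. *Banach Center Publ.* 43.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.

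Wang, C. and Jiang, B. (2018). On the dimension effect of regularized linear discriminant analysis. *Electron. J. Stat.* 12, 2709–2742.

Yaakoubi, C., Louart, C., Tiomoko, M. and Liao, Z. (2026). Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.
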